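# A Single Generic Tracer Determines the Velocity of an Incompressible Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the velocity of an incompressible fluid from one transported scalar, such as a dye concentration or the temperature. The fluid obeys the Euler, Navier–Stokes or Boussinesq equations in dimension $d\ge2$, with known constant coefficients and a known steady analytic force. We show that there is a nonzero polynomial in the spatial derivatives of the scalar, depending only on the equations, with the following property. Wherever it does not vanish, finitely many space–time derivatives of the scalar determine the velocity of every smooth solution. One generic pattern therefore serves all flows, in any observation window and without boundary data. Under an a priori smoothness bound, and if the polynomial vanishes at most to finite order, the reconstruction is Hölder stable. The polynomial and the exponent are not explicit. For planar ideal flow in a simply connected domain, with exact data and a tracer gradient that is nonzero almost everywhere, we also give a momentum observer. Its error is bounded uniformly in time and decays exponentially under linear drag.

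## 1 Introduction

A scalar carried by a fluid is often much easier to measure than the motion of the fluid itself. Dye is filmed in the laboratory, contrast agents are imaged in blood vessels, and temperature is mapped from satellites. In each case one would like to infer the velocity, usually in a window on whose boundary nothing is known.

One line of work uses only the *kinematics*, that is, the transport equation. This gives the velocity across the level sets of the scalar but not along them, which is the aperture problem of optical flow (Horn and Schunck, 1981). The missing part is supplied by regularization, by further scalars and boundary data (Pearlstein and Carpenter, 1995), or by velocity data on a curve crossing the level sets (Sharma et al., 2019).

A second line also uses the *dynamics*. Charney et al. (1969) proposed that the history of the temperature determines the wind, and Ghil et al. (1977) derived diagnostic equations of this kind for a barotropic model. Convergence from temperature data was proved by Farhat et al. (2016a,b) for porous media and for the planetary geostrophic equations. In those models the momentum equation is linear in the velocity. For Bénard convection, Altaf et al. (2017) found that nudging with temperature alone can fail. On the other hand, fitting the Navier–Stokes equations to one scalar works well numerically (Gillissen et al., 2018), even without boundary conditions (Raissi et al., 2020).

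The same two lines exist in attitude estimation. Mahony et al. (2008) use the kinematics of measured directions. Lefeber et al. (2023) add the dynamics, and remove the quadratic terms by estimating the angular momentum in the inertial frame. They need at least two directions. Magnis and Petit (2016) treat one direction under an excitation condition on the motion. An ideal fluid is the infinite-dimensional counterpart of a rigid body (Arnold, 1966), and a tracer is the counterpart of a measured direction (Holm et al., 1998). We ask how much the dynamics add in that setting.

We know of no earlier theorem stating that one scalar determines a general solution of the Euler or Navier–Stokes equations. We prove such a theorem for all patterns outside the solution set of one algebraic partial differential equation. It has three useful features. First, the condition involves only the pattern at one instant, so no excitation is required of the unknown flow. Second, it holds in every dimension and for every viscosity and diffusivity, and it gives a generic answer to the uniqueness part of Charney's question for the Boussinesq equations. Third, it yields a conditional error bound for estimators that fit the equations to noisy data.

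Deciding observability by differential algebra is due to Diop and Fliess (1991). The use of orders and symbols below is borrowed from the theory of characteristic varieties (Björk, 1979).

### 1.1 Outline

Sec. 2 collects the algebraic tools and Sec. 3 states the problem. Sec. 4 has five steps. We (i) construct a momentum observer for planar ideal flow; (ii) linearize about two flows that carry the same generic tracer; (iii) exclude such a pair without viscosity; (iv) exclude it with viscosity; and (v) deduce uniqueness and stability. Sec. 5 gives examples and Sec. 6 concludes.

## 2 Preliminaries

All differential rings and fields contain $\mathbb R$ and carry commuting derivations $\partial_t,\partial_1,\dots,\partial_d$ that vanish on $\mathbb R$. We write $\partial=(\partial_1,\dots,\partial_d)$ and $\Delta=\sum_j\partial_j^2$. An ideal is *differential* if it is closed under all the derivations. The first lemma is classical (Kolchin, 1973).

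**Lemma 1.** *If a differential ideal $I$ does not meet a multiplicative set $S$, then $I$ is contained in a prime differential ideal that does not meet $S$.*

*Proof.* Take a prime ideal $\mathfrak q\supset I$ disjoint from $S$. Let $\mathfrak p$ consist of the elements that lie in $\mathfrak q$ together with all their derivatives. It is a differential ideal containing $I$. If $a,c\notin\mathfrak p$, let $\alpha,\beta$ be the lexicographically least space–time multi-indices with $\partial^\alpha a,\partial^\beta c\notin\mathfrak q$. Modulo $\mathfrak q$, the element $\partial^{\alpha+\beta}(ac)$ is a positive integer multiple of $\partial^\alpha a\,\partial^\beta c$. Hence $ac\notin\mathfrak p$. ∎

**Theorem 1** (Johnson, 1969; Eisenbud, 1995, Ch. 16). *Let $F\subset K$ be differential fields, and let $\delta:K\to\Omega$ be the universal $F$-linear derivation into the $K$-vector space of Kähler differentials. Elements of $K$ are algebraically independent over $F$ if and only if their differentials are linearly independent over $K$. The derivations act on $\Omega$ by*
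$$\partial_j(a\,\delta c)=(\partial_ja)\,\delta c+a\,\delta(\partial_jc),$$
*and likewise for $\partial_t$. These actions commute.*

Thus $\Omega$ is a left module over the ring $D=K[\partial_1,\dots,\partial_d]$ of spatial differential operators. This ring is a Noetherian domain. By Ore's theorem it has a skew field $\mathbb S$ of fractions $a^{-1}c$, and finitely many fractions have a common denominator. The kernel of $\Omega\to\mathbb S\otimes_D\Omega$ consists of the elements annihilated by a nonzero operator in $D$ (Goodearl and Warfield, 2004).

For $r\in D$, let $\operatorname{ord}r$ be its order, with $\operatorname{ord}0=-\infty$. Let $\sigma(r)\in K[\xi]$ be its principal symbol, obtained by replacing $\partial_j$ with $\xi_j$ in the terms of highest order. Put
$$\operatorname{ord}(a^{-1}c)=\operatorname{ord}c-\operatorname{ord}a,\qquad \sigma(a^{-1}c)=\sigma(c)/\sigma(a)\in K(\xi).$$
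For $\operatorname{ord}r\le k$, put $\sigma_k(r)=\sigma(r)$ if $\operatorname{ord}r=k$, and $\sigma_k(r)=0$ otherwise.

**Lemma 2.** *These maps are well defined on $\mathbb S$. Under products, orders add and symbols multiply. The elements of order at most $k$ form an additive group on which $\sigma_k$ is additive, and*
$$\operatorname{ord}(rs-sr)\le\operatorname{ord}r+\operatorname{ord}s-1.$$
*Differentiation of coefficients by $\partial_t$ and $\partial_j$ extends to derivations $r\mapsto r_t$ and $r\mapsto r_j=[\partial_j,r]$ of $\mathbb S$. They do not raise the order, and they commute with $\sigma_k$.*

*Proof.* On $D$ the symbol is multiplicative with values in a commutative domain. This gives well-definedness and the statement on products. Sums are handled with a common denominator. The commutator estimate follows from $\sigma(rs)=\sigma(sr)$. The last statement follows from the quotient rule $(a^{-1}c)_t=a^{-1}c_t-a^{-1}a_ta^{-1}c$ and its analogue for $\partial_j$. ∎

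**Lemma 3.** *Any finite spanning set of a left $\mathbb S$-vector space contains a basis $e_1,\dots,e_m$ in which every member of the set has coordinates of order at most $0$.*

*Proof.* If there is a nontrivial relation, solve it for a member whose coefficient has the largest order. This expresses that member in the others with coefficients of order at most $0$. Remove it and repeat. ∎

Given such a basis and $y=\sum_l r_le_l$, we put $\operatorname{ord}y=\max_l\operatorname{ord}r_l$. If $\operatorname{ord}y\le k$, we define the row vector
$$\sigma_k(y)=(\sigma_k(r_1),\dots,\sigma_k(r_m))\in K(\xi)^m.$$
Note that $\operatorname{ord}(ry)=\operatorname{ord}r+\operatorname{ord}y$.

## 3 Problem formulation

Let $u$ denote the velocity, $p$ the pressure and $\theta$ the tracer. The dynamics are
$$
\begin{aligned}
\partial_tu+(u\cdot\nabla)u+\nabla p&=\nu\Delta u+\Lambda u+b\theta+f,\\
\nabla\cdot u&=0,\\
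\partial_t\theta+u\cdot\nabla\theta&=\kappa\Delta\theta,
\end{aligned}\tag{1}
$$
and the output is $\theta$. We write $\mathcal E(\theta,u,p)$ for the vector of left-hand sides minus right-hand sides. "Smooth" means $C^\infty$.

**Assumption 1.** The dimension is $d\ge2$. The constants $\nu\ge0$, $\kappa\ge0$, $\Lambda\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$ are known. The force $f:\mathbb R^d\to\mathbb R^d$ is known, real analytic and independent of time.

The matrix $\Lambda$ models rotation and drag, and $b$ models buoyancy. For a passive dye, $b=0$.

The last two equations of (1) do not determine $u$. For $d=2$, put $\nabla^\perp=(-\partial_2,\partial_1)$. They remain valid when $\nabla^\perp G(\theta)$ is added to $u$, for any smooth function $G$. The same construction works in any coordinate plane when $d>2$. Only the momentum equation can remove this freedom.

**Problem 1.** Find a condition on the spatial pattern of $\theta$ alone, satisfied by generic patterns, under which the output determines $u$ among all smooth local solutions of (1). Bound the error caused by measurement noise.

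## 4 Main results

We begin with a case in which the momentum construction of Lefeber et al. (2023) carries over to fluids. It shows that the dynamics control the invisible part of the velocity. Steps 2–5 then solve Problem 1, and do not depend on Step 1.

### 4.1 Step 1: Momentum estimator for planar ideal flow

Let $d=2$, $\nu=\kappa=0$ and $\Lambda=-\lambda I$ with $\lambda\ge0$. Let $B$ be a bounded, smooth, simply connected domain. Consider a solution that is smooth up to $\partial B$, with $u$ tangent to $\partial B$. Then $u=\nabla^\perp\psi$ with $\psi\in H_0^1(B)$, and the vorticity $\omega=\Delta\psi$ satisfies
$$\partial_t\omega+u\cdot\nabla\omega=-\lambda\omega+g,\qquad g=\operatorname{curl}(b\theta+f).$$
The function $g$ is known. Assume that $\nabla\theta(0)\ne0$ almost everywhere. The stream functions invisible to the kinematics form the closed subspace
$$N_t=\{\chi\in H_0^1(B):\nabla^\perp\chi\cdot\nabla\theta(t)=0\}.$$

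Let $\varphi_t$ be the flow map of $u$. It preserves area, so $\chi\mapsto\chi_t=\chi\circ\varphi_t^{-1}$ maps $N_0$ onto $N_t$ and preserves the $L^2$ norm.

This map depends only on the output up to time $t$. Indeed, let $u'$ be any smooth divergence-free field, tangent to $\partial B$, that transports $\theta$. Then $u'-u$ and $\nabla^\perp\chi_t$ are both orthogonal to $\nabla\theta$, and hence parallel almost everywhere. So $(u'-u)\cdot\nabla\chi_t=0$, and $u'$ transports $\chi_t$ as well.

The counterpart of the inertial angular momentum is the functional $\ell(\chi)=\int_B\omega\chi_t$ on $N_0$. Changing variables by $\varphi_t$ gives Kelvin's theorem in the form $\dot\ell(\chi)=-\lambda\ell(\chi)+\int_Bg\chi_t$. For an initial guess $\hat\omega_0\in L^2(B)$, define the observer
$$\dot{\hat\ell}(\chi)=-\lambda\hat\ell(\chi)+\int_Bg\chi_t,\qquad \hat\ell(\chi)\big|_{t=0}=\int_B\hat\omega_0\chi .\tag{2}$$
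The estimate is $\hat u=\nabla^\perp\hat\psi$, where $\hat\psi\in H_0^1(B)$ solves
$$\nabla^\perp\hat\psi\cdot\nabla\theta=-\partial_t\theta,\qquad -\int_B\nabla\hat\psi\cdot\nabla\chi_t=\hat\ell(\chi)\quad\text{for all }\chi\in N_0.\tag{3}$$

**Proposition 1.** *In this setting (3) has a unique solution. As long as the flow is smooth,*
$$\|\hat u(t)-u(t)\|_{L^2}\le c_B\,e^{-\lambda t}\,\|\hat\omega_0-\omega(0)\|_{L^2},$$
*where $c_B$ is the Poincaré constant of $B$.*

*Proof.* The first equation in (3) says that $\hat\psi\in\psi+N_t$. The functional $\chi_t\mapsto\hat\ell(\chi)$ is bounded on $N_t$, so the Riesz theorem gives a unique solution.

The true $\psi$ satisfies (3) with $\ell$ in place of $\hat\ell$. Fix $t$ and write $\hat\psi-\psi=\chi_t$. Then
$$\|\nabla\chi_t\|_{L^2}^2=-(\hat\ell-\ell)(\chi)=-e^{-\lambda t}\int_B(\hat\omega_0-\omega(0))\chi .$$
The result follows from $\|\chi\|_{L^2}=\|\chi_t\|_{L^2}\le c_B\|\nabla\chi_t\|_{L^2}$. ∎

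**Remark 1.** The bound does not depend on the speed or the stability of the flow, or on how strongly the tracer is mixed. However, the observer needs exact $\theta$ and $\partial_t\theta$, and without drag it never corrects $\hat\ell$. It uses only averages of the vorticity equation along contours. The next steps use the full momentum equation.

### 4.2 Step 2: Two flows with the same tracer

We return to the generality of Assumption 1. The idea is as follows. If a generic pattern could be carried by two different flows, it could still be carried by two flows after a fine ripple is added to it. That ripple would have to travel with two different velocities. Kähler differentials make this precise without any nondegeneracy assumption on the flows.

Let $A$ be the real algebra generated by the components of $f$ and their derivatives. It is a domain because $f$ is analytic. Let $F$ be its field of fractions.

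**Definition 1.** An *ambiguous pair* is a differential field $K\supset F$, generated by elements $\theta,p_1,p_2$ and vectors $u_1,u_2$, such that

1. $\mathcal E(\theta,u_i,p_i)=0$ for $i=1,2$;
2. $w=u_2-u_1\ne0$;
3. the spatial derivatives of $\theta$, of all orders, are algebraically independent over $F$.

We will show that no ambiguous pair exists. Suppose that one is given, and put $V=\mathbb S\otimes_D\Omega$. By property 3 and Theorem 1, no nonzero operator in $D$ annihilates $\delta\theta$. Hence
$$\delta\theta\ne0\quad\text{in }V.\tag{4}$$
The time derivative acts on $V$ by $\partial_t(r\otimes y)=r_t\otimes y+r\otimes\partial_ty$. Put $T_i=\partial_t+u_i\cdot\partial$. We write $O_k(\cdots)$ for any combination of the listed elements with coefficients in $\mathbb S$ of order at most $k$.

**Lemma 4.** *The space $V$ is spanned by $\delta\theta$ and the components of $\delta u_1,\delta u_2$. For $i=1,2$,*
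$$(T_i-\nu\Delta)\delta u_i=O_0(\delta u_i,\delta\theta),\qquad \partial\cdot\delta u_i=0,\tag{5}$$
$$(T_i-\kappa\Delta)\delta\theta=-\nabla\theta\cdot\delta u_i,\tag{6}$$
$$(w\cdot\partial)\delta\theta=-\nabla\theta\cdot\delta w.\tag{7}$$

*Proof.* Apply $\delta$ to (1), noting that $\delta f=0$. This gives (6), the divergence condition, and
$$(T_i-\nu\Delta)\delta u_i+\partial\,\delta p_i=(\Lambda-\nabla u_i)\delta u_i+b\,\delta\theta,$$
where $\nabla u_i$ is the Jacobian matrix. Take the divergence. Since $\partial\cdot\delta u_i=0$, the first term contributes only an operator of first order applied to $\delta u_i$. Therefore $\Delta\delta p_i=O_1(\delta u_i,\delta\theta)$. As $\Delta$ is invertible in $\mathbb S$, we get $\partial\,\delta p_i=O_0(\delta u_i,\delta\theta)$, which proves (5). Subtracting the two equations (6) gives (7).

The span of $\delta\theta,\delta u_1,\delta u_2$ thus contains $\delta p_1,\delta p_2$ and is closed under $\partial_t$. It contains the differentials of all generators of $K$ and of their derivatives, so it is $V$. ∎

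Put $s=1$ if $\kappa=\nu$, and $s=2$ otherwise. Apply Lemma 3 to the spanning set formed by $\partial_1^s\delta\theta$ and the components of $\delta u_1,\delta u_2$. This fixes orders and symbols on $V$, with $m\ge1$ and
$$\operatorname{ord}\delta\theta\le-s,\qquad\operatorname{ord}\delta u_i\le0.$$
Let $H=\partial_t-\nu\Delta$. Let $X=\sum_j\xi_j\partial_j$ act on $K(\xi)$ by differentiating coefficients. By Lemma 2 and the identity $[\Delta,r]=\sum_j(2r_j\partial_j+r_{jj})$, if $\operatorname{ord}r\le k$ then
$$H(ry)=rHy+r'y,\qquad r'=r_t-\nu[\Delta,r],\tag{8}$$
where $\operatorname{ord}r'\le k+1$ and $\sigma_{k+1}(r')=-2\nu X\sigma_k(r)$.

**Lemma 5.** *The operator $H$ raises orders on $V$ by at most one. There is an additive map $L$ on $K(\xi)^m$ such that*
$$\sigma_{k+1}(Hy)=-L\sigma_k(y),\qquad L(\rho z)=2\nu(X\rho)z+\rho Lz\tag{9}$$
*whenever $\operatorname{ord}y\le k$, $\rho\in K(\xi)$ and $z\in K(\xi)^m$.*

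*Proof.* By (8), it suffices for the first claim that $H$ maps each member of the spanning set to an element of order at most $1$. By (5),
$$H\delta u_i=O_1(\delta u_i)+O_0(\delta\theta),\tag{10}$$
which has order at most $1$. Since $H$ commutes with $\partial_1$, it remains to show that
$$h:=H\delta\theta=(\kappa-\nu)\Delta\delta\theta-(u_i\cdot\partial)\delta\theta-\nabla\theta\cdot\delta u_i\tag{11}$$
has order at most $1-s$. Formula (11) gives $\operatorname{ord}h\le0$, which settles the case $\kappa=\nu$.

Let $\kappa\ne\nu$, and suppose that $\operatorname{ord}h=0$. Applying $H$ to (11) and using (8) and (10), we find that $Hh-(\kappa-\nu)\Delta h$ has order at most $1$. So $\operatorname{ord}Hh=2$. With $r=w\cdot\partial$, which has order exactly $1$,
$$H^2(r\,\delta\theta)=rHh+2r'h+r''\delta\theta .$$
The first term has order $3$, and the others have order at most $2$. On the other hand, (8) and (10) give $\operatorname{ord}H^2\delta u_i\le2$, and hence $\operatorname{ord}H^2(\nabla\theta\cdot\delta w)\le2$. This contradicts (7). Thus $\operatorname{ord}h\le-1$.

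Finally, let $\Gamma$ be the matrix with rows $\sigma_1(He_l)$. By (8), the map $Lz=2\nu Xz-z\Gamma$ satisfies (9). ∎

### 4.3 Step 3: Inviscid flow

**Proposition 2.** *If $\nu=0$, no ambiguous pair exists.*

*Proof.* Here $H=\partial_t$, so each $T_i$ raises orders by at most one. Lemma 2 gives
$$T_i(ry)=rT_iy+(r_t+[u_i\cdot\partial,r])y,$$
and the coefficient in parentheses has order at most $\operatorname{ord}r$. Consequently,
$$T_i^k(ry)=rT_i^ky+O_{\operatorname{ord}r}(y,T_iy,\dots,T_i^{k-1}y).\tag{12}$$

We claim that for all $k\ge0$,
$$\operatorname{ord}T_i^k\delta u_i\le0,\qquad \operatorname{ord}T_i^k\delta\theta\le\begin{cases}0&\text{if }\kappa=0,\\-2&\text{if }\kappa>0.\end{cases}\tag{13}$$
This holds for $k=0$. Suppose that it holds for all indices below $k$. Applying $T_i^{k-1}$ to (5) and using (12) gives the first bound. If $\kappa=0$, the second follows in the same way from (6).

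If $\kappa>0$, apply $T_i^k$ to (6) and put $y=T_i^k\delta\theta$. By (12), the element $T_iy-\kappa\Delta y$ has order at most $0$. If $y\ne0$, its order is exactly $\operatorname{ord}y+2$, because $\operatorname{ord}T_iy\le\operatorname{ord}y+1$. So $\operatorname{ord}y\le-2$, and (13) is proved.

Since $\nu=0$, the map $L$ is linear over $K(\xi)$. By (9), $T_i$ acts on symbols as $L_i=u_i\cdot\xi-L$. The maps $L_1,L_2$ commute, and $L_2-L_1=w\cdot\xi$.

By (4), $k_0=\operatorname{ord}\delta\theta$ is finite and $z=\sigma_{k_0}(\delta\theta)\ne0$. For $k>-k_0$, (13) gives
$$L_i^kz=\sigma_{k_0+k}(T_i^k\delta\theta)=0,\qquad i=1,2.$$
By the binomial theorem, $(w\cdot\xi)^{2k}z=(L_2-L_1)^{2k}z=0$. This contradicts $w\ne0$. ∎

### 4.4 Step 4: Viscous flow

With viscosity, diffusion dominates transport at small scales, and the two flows act identically to leading order. The next order gives a restriction on $w$, which turns out to be incompatible with a generic tracer.

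**Proposition 3.** *If $\nu>0$, no ambiguous pair exists.*

*Proof.* Put $\Theta=\sigma_{-s}(\delta\theta)$, and let $U_{ij}=\sigma_0(\delta u_{ij})$, where $u_{ij}$ is the $j$th component of $u_i$. We abbreviate $\sum_jc_jU_{ij}$ to $c\cdot U_i$. Taking symbols in (5) and (11), and using Lemma 5, gives
$$(L-u_i\cdot\xi)U_{ij}=0,\qquad 
\nabla\theta\cdot U_i=\begin{cases}(L-u_i\cdot\xi)\Theta&\text{if }\kappa=\nu,\\(\kappa-\nu)(\xi\cdot\xi)\Theta&\text{if }\kappa\ne\nu.\end{cases}\tag{14}$$

*(a) The symbol $\Theta$ is nonzero.* Otherwise $\nabla\theta\cdot U_i=0$. Applying $L-u_i\cdot\xi$ repeatedly, and using (9), (14) and $\nu>0$, we obtain $(X^k\nabla\theta)\cdot U_i=0$ for all $k$.

The matrix $(X^k\partial_j\theta)$, with $0\le k<d$ and $1\le j\le d$, is nonsingular. Indeed, at $\xi=(1,0,\dots,0)$ its entries are distinct derivatives of $\theta$, and these are algebraically independent. Hence all $U_{ij}$ vanish. Then $\sigma_0$ vanishes on the whole spanning set. This is impossible, because that set contains $e_1$.

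*(b) There is a nonzero $\rho\in K(\xi)$ with*
$$w\cdot\xi=-2\nu\,X\rho/\rho.\tag{15}$$
Let $W_i$ be the span of $\Theta,U_{i1},\dots,U_{id}$ over $K(\xi)$. Choose an ordered basis of $W_i$ consisting of some of the $U_{ij}$, followed by $\Theta$ if $\Theta$ is not in their span. By (14), $L-u_i\cdot\xi$ maps each basis vector into the span of the preceding ones.

By (9), $W_i$ is therefore invariant under $L$. Moreover, suppose that the last nonzero coordinate of $z\in W_i$ is $\rho$. Then $(L-u_i\cdot\xi)z$ has coordinate $2\nu X\rho$ in that position, and zeros in all later positions.

The space $W_1\cap W_2$ is invariant under $L$, and it is nonzero by (a). Choose a nonzero $z$ in it whose expansion in the basis of $W_1$ ends as early as possible. Scale $z$ so that its last nonzero coordinate is $1$. The expansion of $(L-u_1\cdot\xi)z\in W_1\cap W_2$ ends earlier, so this vector is zero. Hence
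$$(L-u_2\cdot\xi)z=-(w\cdot\xi)z .$$
Let $\rho$ be the last nonzero coordinate of $z$ in the basis of $W_2$. Comparing that coordinate on both sides gives (15).

*(c) We have $\delta w=0$ in $V$.* Write $\rho=\rho_1/\rho_2$ with $\rho_1,\rho_2\in K[\xi]$, and put $q=\rho_1\rho_2$. In (15), substitute for $\xi$ a vector $a\in\mathbb R^d$ with $q(a)\ne0$, and apply $\delta$. Since $\delta(\partial_jc/c)=\partial_j(\delta c/c)$ for nonzero $c\in K$, we get
$$a\cdot\delta w=-2\nu(a\cdot\partial)\,y(a),\qquad y(a)=\frac{\delta\rho(a)}{\rho(a)}=\frac1{q(a)}\sum_\alpha a^\alpha y_\alpha .\tag{16}$$
The sum is finite, and the $y_\alpha\in V$ do not depend on $a$. The permitted vectors $a$ span $\mathbb R^d$, so it suffices to show that all $y_\alpha$ vanish.

Suppose not, and let $k$ be their largest order. Then $Y(a)=\sum_\alpha a^\alpha\sigma_k(y_\alpha)$ is a nonzero polynomial in $a$. By (16), each $\delta w_j$ has order at most $k+1$. With $Z_j=\sigma_{k+1}(\delta w_j)$, taking symbols in (16) gives
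$$q(a)\sum_ja_jZ_j=-2\nu\,(a\cdot\xi)\,Y(a).\tag{17}$$
This holds for all real $a$ with $q(a)\ne0$, so it is an identity of polynomials in $a$ over $K(\xi)$.

The linear form $a\cdot\xi$ is prime in $K(\xi)[a]$, and it does not divide $q(a)$. To see this, note that it is primitive over $K[\xi]$ because $d\ge2$. By Gauss's lemma it would divide $q(a)$ in $K[\xi,a]$, but $q(a)$ does not involve $\xi$.

Therefore $a\cdot\xi$ divides each entry of $\sum_ja_jZ_j$. This means that $Z_j=\xi_jZ$ for a single row vector $Z$. From $\partial\cdot\delta w=0$ we get $(\xi\cdot\xi)Z=0$, so $Z=0$. Now (17) gives $Y=0$, a contradiction. This proves (c).

By (c) and (7), $(w\cdot\partial)\delta\theta=0$. Since $w\cdot\partial$ is invertible in $\mathbb S$, this contradicts (4). ∎

### 4.5 Step 5: Final result

We now return from differential fields to functions.

**Theorem 2.** *Under Assumption 1 there are integers $k,N\ge1$ and a nonzero polynomial $\mathcal P[\theta]$ in the spatial derivatives of $\theta$ of order at most $k$, depending only on the equations (1), with the following properties. The coefficients of $\mathcal P$ are analytic functions of $x$, and are constant if $f=0$.*

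1. *For arbitrary functions $\theta,u_1,p_1,u_2,p_2$ of class $C^{k+2}$, and $j=1,\dots,d$,*
$$(u_{2j}-u_{1j})^N\,\mathcal P[\theta]=\sum_{i=1}^2\sum_{|\beta|\le k}c_{ji\beta}\cdot\partial_{t,x}^\beta\,\mathcal E(\theta,u_i,p_i).\tag{18}$$
*The $c_{ji\beta}$ are fixed polynomials, with analytic coefficients, in the derivatives of these functions of order at most $k$.*

2. *Let $(\theta_1,u_1,p_1)$ and $(\theta_2,u_2,p_2)$ be smooth solutions of (1) near a point $(t,x)$, possibly only for times $\ge t$. Suppose that $\theta_1$ and $\theta_2$ have the same space–time derivatives up to order $k+2$ at that point, and that $\mathcal P[\theta_1](t,x)\ne0$. Then $u_1(t,x)=u_2(t,x)$.*

*Proof.* Let $R$ be the ring of differential polynomials over $F$ in the indeterminates $\theta,u_1,p_1,u_2,p_2$. Let $I$ be the differential ideal generated by the components of $\mathcal E(\theta,u_i,p_i)$, $i=1,2$. Fix $j$. Let $S$ be the multiplicative set of all products $(u_{2j}-u_{1j})^nP$, where $n\ge0$ and $P$ is a nonzero polynomial over $F$ in the spatial derivatives of $\theta$.

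If $I$ did not meet $S$, Lemma 1 would give a prime differential ideal $\mathfrak p\supset I$ disjoint from $S$. The field of fractions of $R/\mathfrak p$ would then be an ambiguous pair, contrary to Propositions 2 and 3.

So $(u_{2j}-u_{1j})^{n_j}P_j\in I$ for some $n_j$ and some $P_j\ne0$. Take $N=\max(1,n_1,\dots,n_d)$. Let $\mathcal P$ be the product of the $P_j$, multiplied by a nonzero element of $A$ that clears all denominators. This gives (18) for a sufficiently large $k$.

For the second statement, apply (18) with $\theta=\theta_1$. The residual $\mathcal E(\theta_1,u_1,p_1)$ is zero. The residual $\mathcal E(\theta_1,u_2,p_2)$ is a linear operator of order at most two applied to $\theta_1-\theta_2$. Its derivatives up to order $k$ therefore vanish at $(t,x)$. ∎

Call a smooth pattern $\theta_0$ on an open set $B\subset\mathbb R^d$ *admissible* if $\mathcal P[\theta_0]\ne0$ on a dense subset of $B$.

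**Corollary 1.** *Under Assumption 1, the admissible patterns form a residual subset of $C^\infty(B)$. For each degree $n\ge k$, Lebesgue almost every polynomial of degree at most $n$ is admissible, and so is almost every trigonometric polynomial of degree at most $n$ in each variable.*

*Let $(\theta,u,p)$ be a smooth solution on $[0,T)\times B$ with $\theta(0)$ admissible. Then:*

1. *Every smooth solution on $[0,T)\times B$ with the same tracer has the same initial velocity, however small $T$ and $B$ are.*
2. *If $B$ is connected and $\theta$ is real analytic on $(0,T)\times B$, then every smooth solution on any open subset of $(0,T)\times B$ with the same tracer has the same velocity there.*

*Proof.* Fix a ball in $B$. The patterns for which $\mathcal P[\theta_0]$ is not identically zero on the ball form an open set. The ball contains a point $x_0$ at which some coefficient of $\mathcal P$ is nonzero. An arbitrarily small change of the $k$-jet of $\theta_0$ at $x_0$ makes $\mathcal P[\theta_0](x_0)\ne0$, so this set is dense. Intersecting over a countable base of balls gives residuality.

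Polynomials and trigonometric polynomials of the stated degrees realize every $k$-jet at $x_0$. So $\mathcal P[\theta_0](x_0)$ is a nonzero polynomial in their coefficients. Off its zero set, $\mathcal P[\theta_0]$ is a nonzero analytic function on $\mathbb R^d$, and $\theta_0$ is admissible.

Statement 1 follows from Theorem 2 and continuity. In statement 2, $\mathcal P[\theta]$ is analytic for $t>0$, and by continuity at $t=0$ it is not identically zero. It is thus nonzero on a dense set, and the same argument applies. ∎

**Remark 2.** For spatially periodic solutions observed on a full period cell, statement 1 and the usual $L^2$ uniqueness estimate determine the velocity for as long as the solution is smooth. No analyticity of the solution is needed.

Identity (18) also holds for functions that do not solve (1). This gives robustness.

**Proposition 4.** *Let Assumption 1 hold, and let $(\theta,u,p)$ be a smooth solution on a closed space–time box $O$. Suppose that $\mathcal P[\theta]$ has no zero of infinite order in $O$. This holds, for example, if $\theta$ is analytic near $O$ and $\mathcal P[\theta]\not\equiv0$. Then there is $\alpha>0$ such that for every $M$ there is $C$ with*
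$$\|\hat u-u\|_{C^0(O)}\le C\Big(\|\hat\theta-\theta\|_{L^2(O)}+\|\mathcal E(\hat\theta,\hat u,\hat p)\|_{L^2(O)}\Big)^{\alpha}\tag{19}$$
*for all $(\hat\theta,\hat u,\hat p)$ of $C^{k+3}(O)$ norm at most $M$. The constants may depend on the true solution.*

*Proof.* Let $\varepsilon$ be the sum in parentheses. Since $\hat u-u$ is bounded, we may assume that $\varepsilon$ is small. The function $\hat\theta-\theta$ is bounded in $C^{k+3}$, and $\mathcal E(\hat\theta,\hat u,\hat p)$ is bounded in $C^{k+1}$. Interpolation gives $\gamma>0$ with
$$\|\hat\theta-\theta\|_{C^{k+2}}+\|\mathcal E(\hat\theta,\hat u,\hat p)\|_{C^k}\le C\varepsilon^\gamma .$$
Hence $\|\mathcal E(\theta,\hat u,\hat p)\|_{C^k}\le C\varepsilon^\gamma$. By (18),
$$|\hat u-u|^N\,|\mathcal P[\theta]|\le C\varepsilon^\gamma\quad\text{on }O.$$

By compactness there is $n$ such that the Taylor polynomials of degree $n$ of $\mathcal P[\theta]$ are bounded away from the zero polynomial, uniformly on $O$. For small $r$, every point of $O$ is a corner of a cube of side $r$ contained in $O$. By Taylor's theorem and the equivalence of norms on polynomials of degree at most $n$, this cube contains a point where $|\mathcal P[\theta]|\ge cr^n$. Since $\hat u-u$ is uniformly Lipschitz,
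$$\|\hat u-u\|_{C^0}\le Cr+C(\varepsilon^\gamma r^{-n})^{1/N}.$$
Take $r=\varepsilon^{\gamma/(N+n)}$, or let $r\to0$ if $\varepsilon=0$. ∎

**Remark 3.** Suppose that the measurement $y$ satisfies $\|y-\theta\|_{L^2(O)}\le\varepsilon$. Consider the cost $\|\hat\theta-y\|_{L^2}+\|\mathcal E(\hat\theta,\hat u,\hat p)\|_{L^2}$ on a $C^{k+3}$ ball containing the true solution. The true solution has cost at most $\varepsilon$. Under the hypotheses of Proposition 4, every candidate with cost at most $2\varepsilon$ has velocity error $O(\varepsilon^\alpha)$. This is a continuous version of the cost used by Raissi et al. (2020), with a smoothness constraint added. We make no claim about algorithms for minimizing it.

## 5 Examples

### 5.1 Exceptional patterns

Some condition on the pattern is necessary. Let $\Lambda=0$, $b=0$ and $f=0$. If $\theta$ solves $\partial_t\theta=\kappa\Delta\theta$ and does not depend on $x_1$, then every constant velocity along the $x_1$-axis produces the same output. So $\mathcal P$ vanishes on these patterns.

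For a second example, let in addition $d=2$ and $\nu=\kappa=0$, and let $\theta$ be the stream function of a steady Euler flow. Then $u=c\nabla^\perp\theta$ solves (1), with a suitable pressure, for every constant $c$. This is the counterpart of a rigid body spinning about a principal axis aligned with the measured direction. It also shows that the error in Proposition 1 need not decay when $\lambda=0$.

### 5.2 Convection

Take $\nu,\kappa>0$ and $b$ vertical, so that (1) describes Rayleigh–Bénard convection. Let the initial temperature be admissible on a connected domain, and let the initial velocity be arbitrary. As long as the solution is smooth and the temperature is analytic, Corollary 1 shows that the temperature in any later window determines the velocity in that window. There is no restriction on the Rayleigh or Prandtl number.

This does not conflict with the failure of temperature nudging in Altaf et al. (2017), which concerns a particular algorithm. Nor does it show that a given steady state, or a given trajectory on the attractor, is admissible.

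## 6 Conclusions

We first carried the momentum construction for rigid bodies over to planar ideal flow, where one exactly measured tracer gives an error bound that is uniform in time. We then showed that, for the Euler, Navier–Stokes and Boussinesq equations with known coefficients and steady analytic forcing, one tracer determines the velocity wherever a fixed differential polynomial of its pattern is nonzero. The same algebraic identity gives Hölder stability under a smoothness bound, provided the polynomial vanishes at most to finite order.

The proof gives no bound on $k$ or $N$, and the stability constants may deteriorate as the tracer is mixed or diffuses away. Computing $\mathcal P$, and designing a recursive observer that converges in the viscous case, remain open.
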